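# Postoptimal analysis of the multicriteria center location problem under perturbations of edge lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multicriteria center location problem is considered on an undirected network with fixed positive client weights. Each criterion has its own positive edge lengths, all of which may be perturbed. Necessary and sufficient conditions for the stability of Pareto optimal and lexicographically optimal trajectories are obtained. They contain the criteria of Emelichev, Girlich and Karelkina as the case of a complete bipartite network. For unit weights and perturbations smaller than the shortest edge, the stability radius is estimated within a factor $8\min\{n,\Delta+1\}$. Here $n$ is the number of vertices and $\Delta$ is the largest criterion value of the trajectory divided by the shortest edge length. The estimate takes polynomial time if the trajectories are listed. Unless P = NP, the factors $\Delta/7$ and $n^{1-\eta}$ cannot be achieved in polynomial time, even for the scalar 1-center problem.

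**Mathematics subject classification:** 90B80, 90C27, 90C29, 90C31.

**Keywords and phrases:** center location problem, network, Pareto optimum, lexicographic optimum, stability criteria, stability radius, hardness of approximation.

## 1 Introduction

A placement of service facilities is usually judged by several indicators, such as distance, travel time and cost, and none of them is known exactly. Once an optimal placement has been found, two questions arise. Does it survive all sufficiently small errors in the data, and how large may the errors be?

The first question has been studied for many multicriteria combinatorial problems (see, e.g., [1–4]). Minimax criteria are treated in [2], minimin criteria in [3], and general classes of criteria with regularity properties in [4]. For the center location problem, Emelichev, Girlich and Karelkina [1, Theorems 1 and 2] characterized the stable Pareto and lexicographic optima when the entries of the cost matrix are perturbed independently. In a road network, however, the costs are lengths of shortest paths, and an error in one road changes many of them at once. The conditions of [1] then remain sufficient, but they are no longer necessary.

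The second question leads to the stability radius. For binary problems with a sum or bottleneck objective and independent coefficients, the radius is computable in polynomial time whenever the problem itself is polynomially solvable [5]. Uncertain edge lengths have been studied in minmax regret location, with algorithms for the 1-center problem on trees [6] and strong NP-hardness of the weighted problem on general networks [7]. Those papers seek a location with the least worst-case loss. Another related notion is the resilience of an optimal clustering to multiplicative changes of distances by a fixed factor (see, e.g., [8, 9]). To our knowledge, neither a stability criterion nor the approximability of the radius has been established for center location with perturbed edge lengths.

This paper extends the theorems of [1] in two directions.

* Theorems 1 and 2 give exact stability criteria on every connected undirected network with positive lengths and fixed positive client weights. Besides the mechanism of stability found in [1], there is exactly one other.
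* For unit weights, Theorem 3 makes the criteria quantitative by two-sided bounds on the radius. Theorem 4 shows that the resulting approximation factor has the best possible order in $\Delta$, and the best possible exponent of $n$, unless P = NP.

The use of binary relations, and the passage from a comparison of two trajectories to Theorems 1 and 2, follow [1].

## 2 Basic definitions and notations

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, and let $C\subseteq V$ be a nonempty set of clients. Let $T$, $|T|\ge 2$, be a family of nonempty subsets of $V$, called trajectories. In the $p$-center problem, $T$ consists of all $p$-element subsets.

For each criterion $k=1,\dots,s$ we are given edge lengths $w_{ek}>0$ and client weights $h_{jk}>0$. Put $W=(w_{ek})$. Let $d_k(x,y)$ be the distance defined by the $k$-th column of $W$, and put $d_k(t,x)=\min_{i\in t}d_k(i,x)$. The criteria are
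$$f_k(t,W)=\max_{j\in C}h_{jk}\,d_k(t,j)\to\min_{t\in T},\qquad k=1,\dots,s,$$
and $f(t,W)$ is the vector of their values. All paths are simple. A *shortest path from $t$ to $x$* starts in $t$ and has length $d_k(t,x)$.

A trajectory $t$ *dominates* $t^0$ if, for some index $l$,
$$f_l(t,W)<f_l(t^0,W)\quad\text{and}\quad f_k(t,W)\le f_k(t^0,W)\ \text{ for all }k\in I_l. \tag{1}$$
Here $I_l=\{k:k\ne l\}$ for the Pareto principle and $I_l=\{k:k<l\}$ for the lexicographic principle. The respective sets of undominated (optimal) trajectories are $P^s(W)$ and $L^s(W)$. Put
$$L^s_0(W)=T,\qquad L^s_k(W)=\operatorname{Argmin}\{f_k(t,W):t\in L^s_{k-1}(W)\}.$$

Let $\mu=\min_{e,k}w_{ek}$, and let $\|\cdot\|$ denote the largest absolute value of an entry. For $0<\varepsilon\le\mu$, the set of perturbing matrices is $\Omega(\varepsilon)=\{W':\|W'\|<\varepsilon\}$. The restriction $\varepsilon\le\mu$ keeps all lengths positive.

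Fix either principle of optimality. The *stability radius* $\rho$ of an optimal trajectory $t^0$ is the supremum of those $\varepsilon\in(0,\mu]$ for which $t^0$ is optimal for every $W+W'$ with $W'\in\Omega(\varepsilon)$. If there are no such $\varepsilon$, then $\rho=0$. The trajectory is *stable* if $\rho>0$.

When one criterion is fixed, we omit its index and write $w$, $h_j$, $d$ and $f(t)$. Put
$$J(t)=\{j\in C:h_jd(t,j)=f(t)\},\qquad N_x(t)=\{i\in t:d(i,x)=d(t,x)\}.$$
For trajectories $t^0,t$ and a client $q\in J(t^0)$, put $U_q=N_q(t^0)\cap J(t)$. Consider the following conditions.

**(A)** $q\in J(t)$ and $N_q(t)\subseteq N_q(t^0)$.

**(B)** Both of the following hold:

* **(B1)** for some $u\in U_q$, every shortest path from $t$ to $u$ contains $q$;
* **(B2)** for every $a\in N_q(t)$ there is $v\in U_q$ with $N_v(t)=\{a\}$ and $d(v,a)+d(a,q)=d(v,q)$.

Define the binary relation
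$$t^0\vdash t\iff f(t^0)=f(t)\ \text{ and every }q\in J(t^0)\text{ satisfies (A) or (B)}.$$
We write $\vdash_k$ when the criterion must be specified. The relation used in [1] corresponds to (A) alone.

The remaining notation is used only for unit weights, $h_{jk}\equiv1$. Fix $t^0$. For $q\in C\setminus t^0$, call a pair of vertices *$q$-tied* if it consists of $q$ and a vertex of $t^0$. With $[x]^+=\max\{x,0\}$ and $\min\emptyset=+\infty$, put
$$\alpha_k(t)=[f_k(t,W)-f_k(t^0,W)]^+,$$
$$\beta_k(t)=\min_{q\in C\setminus t^0}\Big[\max_{j\in C}\min\{d_k(i,j): i\in t,\ \{i,j\}\text{ is not }q\text{-tied}\}-d_k(t^0,q)\Big]^+,$$
$$\varphi=\min_{t\in T\setminus\{t^0\}}\ \min_{1\le l\le s}\ \max\big(\{\beta_l(t)\}\cup\{\alpha_k(t):k\in I_l\}\big),$$
$$\Delta=\frac1\mu\max_k f_k(t^0,W),\qquad \Lambda=2\min\{n,\Delta+1\}.$$

## 3 Properties

In Sections 3 and 4 one criterion is fixed. For $\delta\in\mathbb R^E$ and a path $P$, let $\delta(P)$ be the sum of $\delta$ over the edges of $P$. A prime marks quantities computed for the lengths $w'=w+\delta$.

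The first property holds because there are finitely many paths and clients.

**Property 1.** *For all sufficiently small $\delta$, every shortest path from $t$ to $x$ for $w'$ is also shortest for $w$. Hence $N'_x(t)\subseteq N_x(t)$ and*
$$d'(t,x)=d(t,x)+\min_P\delta(P),$$
*where $P$ runs over the shortest paths from $t$ to $x$ for $w$. Moreover, $J'(t)\subseteq J(t)$.*

A path $P$ has at most $\min\{n-1,w(P)/\mu\}$ edges, which gives the next property.

**Property 2.** *If $\|\delta\|\le\varepsilon<\mu$, then for every nonempty $t\subseteq V$ and every $x\in V$,*
$$|d'(t,x)-d(t,x)|\le\varepsilon\min\{n-1,\ d(t,x)/\mu\}.$$

Call a neighbor $y$ of a vertex $x\notin t$ an *admissible parent* of $x$ if $d(t,x)=d(t,y)+w_{xy}$. The distance from $t$ strictly decreases on passing to a parent. Therefore the following holds.

**Property 3.** *Any choice of an admissible parent for each $x\notin t$ gives a spanning forest, called a $t$-forest. Each component contains exactly one vertex of $t$, the root of the vertices in that component. The forest path $P_x$ from the root of $x$ to $x$ is a shortest path from $t$ to $x$.*

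We use two elementary perturbations. The *lift* $\lambda^x$ equals $1$ on the edges at $x$ and $0$ elsewhere. It is a network analogue of the perturbation in [1, Lemma 1]. For an edge $e$ at $x$, the *shift* $\tau^{x,e}$ equals $-1$ on $e$, equals $1$ on the other edges at $x$, and is $0$ elsewhere.

**Property 4.** *Let $P$ be a path with at least one edge.*

* *If $x\notin P$, then $\lambda^x(P)=\tau^{x,e}(P)=0$.*
* *If $x$ is an inner vertex of $P$, then $\lambda^x(P)=2$ and $\tau^{x,e}(P)\ge0$.*
* *If $x$ is an end of $P$, then $\lambda^x(P)=1$, and $\tau^{x,e}(P)$ equals $-1$ if $e\in P$ and $1$ otherwise.*

We also need Gordan's theorem of the alternative (see, e.g., [10, Chapter 2]).

**Property 5.** *For finitely many vectors $b_i\in\mathbb R^E$, either some $\delta$ satisfies $b_i\cdot\delta>0$ for all $i$, or a nontrivial nonnegative combination of the $b_i$ is zero.*

## 4 Lemmas

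**Lemma 1.** *If $t^0\vdash t$, then $f'(t^0)\le f'(t)$ for all sufficiently small $\delta$.*

*Proof.* Put $R=f(t^0)=f(t)$. If $R=0$, then $C\subseteq t^0$ and $f'(t^0)=0$. Let $R>0$, and choose $q\in J'(t^0)$ and $a\in N'_q(t)$. By Property 1, $q\in J(t^0)$ and $a\in N_q(t)$.

If (A) holds, then $a\in t^0$, and so $f'(t^0)=h_qd'(t^0,q)\le h_qd'(t,q)\le f'(t)$.

Suppose (B) holds. Take $u$ from (B1), and take $v$ from (B2) for this $a$. By Property 1, the equalities
$$d(t,u)=d(a,q)+d(q,u),\qquad d(t,v)=d(a,v)$$
hold both for $d$ and for $d'$. Since $u,v\in U_q$,
$$\frac R{h_u}+\frac R{h_v}=d(t,u)+d(t,v)=d(u,q)+d(v,q)=\frac{2R}{h_q}.$$
Since $u,v\in t^0$, it follows that
$$2d'(t^0,q)\le d'(u,q)+d'(v,a)+d'(a,q)=d'(t,u)+d'(t,v)\le\Big(\frac1{h_u}+\frac1{h_v}\Big)f'(t)=\frac{2f'(t)}{h_q}.$$
Thus $f'(t^0)\le f'(t)$. □

**Lemma 2.** *Let $f(t)=f(t^0)$, and let $q\in J(t^0)$ satisfy neither (A) nor (B). Then there is a $t$-forest in which the root $a$ of $q$ does not belong to $t^0$. If $q\notin J(t)$, the forest can be chosen to satisfy, in addition, at least one of the following:*

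**(F1)** *no path $P_u$ with $u\in U_q$ contains $q$;*

**(F2)** *no vertex $v\in U_q$ with $d(v,a)+d(a,q)=d(v,q)$ has root $a$.*

*Proof.* Let $q\in J(t)$. Then $d(t,q)=d(t^0,q)$, so the failure of (A) gives $a\in N_q(t)\setminus t^0$. Choose parents along a shortest path from $a$ to $q$, and choose the other parents arbitrarily.

Now let $q\notin J(t)$. Then $d(t,q)<d(t^0,q)$, so the root of $q$ lies outside $t^0$ in every $t$-forest.

*Case 1: (B1) fails.* Let $X$ be the set of vertices reached by a shortest path from $t$ that avoids $q$. Then $U_q\subseteq X$ and $q\notin X$. Every $x\in X\setminus t$ has an admissible parent in $X$, namely its predecessor on such a path. Choosing these parents gives (F1).

*Case 2: (B2) fails for some $a\in N_q(t)$.* Put $X=\{x:N_x(t)\ne\{a\}\}$, so that $a\notin X$. Again every $x\in X\setminus t$ has an admissible parent in $X$. Choosing such parents gives a $t$-forest $F_0$ in which the paths to vertices of $X$ stay in $X$. Fix a shortest path $\Pi$ from $a$ to $q$. For each vertex of $\Pi$ other than $a$, replace its parent by its predecessor on $\Pi$. Now $q$ has root $a$.

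Let $v\in U_q$ satisfy $d(v,a)+d(a,q)=d(v,q)$. By the choice of $a$, we have $v\in X$. Suppose the path to $v$ in $F_0$ meets $\Pi$ at a vertex $z$. Then $z\neq a$, so $d(t,z)>0$, and
$$d(v,q)\le d(t,v)+d(t,q)-2d(t,z)<d(a,v)+d(a,q)=d(v,q).$$
This is impossible. Hence the replacement does not affect the path to $v$, and the root of $v$ is not $a$. This proves (F2). □

**Lemma 3.** *If $f(t)=f(t^0)$ and $t^0\vdash t$ fails, then there are arbitrarily small $\delta$ with $f'(t)<f'(t^0)$.*

*Proof.* Take $q\in J(t^0)$ violating (A) and (B), and put $R=f(t^0)$. If $R=0$, then $q\in t\cap t^0$ and (A) holds. Hence $R>0$. Let $F$ be the forest from Lemma 2, let $a$ be the root of $q$, and let $\mathcal Q$ be the set of shortest paths from $t^0$ to $q$. We show that the system
$$h_q\,\delta(Q)>h_j\,\delta(P_j),\qquad Q\in\mathcal Q,\ j\in J(t), \tag{2}$$
has a solution. Every path in (2) has at least one edge, because $R>0$.

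Suppose there is no solution. By Property 5, a positive combination of the incidence vectors of some paths $Q\in\mathcal Q$ equals a positive combination of the incidence vectors of some paths $P_j$, $j\in J(t)$. Both families are nonempty. Call their paths *selected*. Comparing supports, we see that the two families have the same union $K$.

As a union of paths from $\mathcal Q$, the graph $K$ is connected and contains $q$. As a union of paths $P_j$, it is a subgraph of $F$. Thus $K$ is a tree, and all selected $P_j$ start at $a$. A leaf of $K$ other than $a$ and $q$ must be the first vertex of a selected $Q$ and the last vertex of a selected $P_j$. Therefore every such leaf belongs to $U_q$.

*Case 1: $a=q$.* Then $d(t,q)=0$, so $q\notin J(t)$. Any leaf of $K$ other than $q$ violates both (F1) and (F2), contrary to Lemma 2.

*Case 2: $a\ne q$.* The vertex $a$ lies on a selected $Q$, and it is an inner vertex of $Q$ because $a\notin t^0$. Hence $d(t,q)<d(t^0,q)$, that is, $q\notin J(t)$. Consequently $q$ is an inner vertex of a selected $P_j$. So neither $a$ nor $q$ is a leaf of $K$.

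Extend the path from $a$ to $q$ in $K$ beyond $a$ to a leaf $v$, and beyond $q$ to a leaf $u$. Then $u,v\in U_q$. The path $P_u$ contains $q$, so (F1) fails. The vertex $v$ has root $a$, and the selected shortest path from $v$ to $q$ passes through $a$, so (F2) fails. This again contradicts Lemma 2.

Thus (2) has a solution $\delta$, and we may multiply it by an arbitrarily small positive number. By Property 1, for $j\in J(t)$,
$$f'(t^0)\ge h_qd'(t^0,q)=R+h_q\min_{Q\in\mathcal Q}\delta(Q)>R+h_j\delta(P_j)\ge h_jd'(t,j).$$
For $j\in C\setminus J(t)$, the inequality $f'(t^0)>h_jd'(t,j)$ holds by continuity. □

The next two lemmas control the size of the perturbation.

**Lemma 4.** *Let all weights equal $1$. Let $0<\sigma<\mu/4$, $q\in C\setminus t^0$ and $r=d(t^0,q)$. Suppose that each client $j$ is assigned a vertex $i_j\in t$ with $d(i_j,j)<r+\sigma$. Then some $\delta$ with $\|\delta\|\le4\sigma$ gives $f'(t)\le f'(t^0)$. The inequality can be made strict if no pair $\{i_j,j\}$ is $q$-tied.*

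*Proof.* Note that $r\ge\mu$. In this proof, $P_j$ denotes a shortest path from $i_j$ to $j$. Call a vertex $x$ *remote* if $d(t,x)\ge r+\sigma-\mu$. Remote vertices lie outside $t$. Since every edge has length at least $\mu$,

$(*)$ a path that starts in $t$ and is shorter than $r+\sigma$ can contain a remote vertex only as its last vertex.

We use Property 4 throughout.

*Case 1: $q$ is remote.* Put $v=i_q$, and let $e$ be the first edge of $P_q$. Put $c=w(P_q)-r$ if $v\in t^0$, and $c=\sigma$ otherwise. Then $0\le c\le\sigma$. Take
$$\delta=2\sigma\lambda^q+c\,\tau^{v,e},$$
so that $\|\delta\|\le3\sigma$.

The lift adds $2\sigma$ to every path $Q$ from $t^0$ to $q$. The shift can shorten $Q$ only if $Q$ starts at $v$, and then by at most $c$. In that event $v\in t^0$ and $w(Q)\ge w(P_q)=r+c$. Hence $f'(t^0)\ge d'(t^0,q)\ge r+2\sigma$.

On the other hand, $w'(P_q)=w(P_q)+2\sigma-c\le r+2\sigma$, with strict inequality if $v\notin t^0$. For a client $j\ne q$, a shortest path from $t$ to $j$ avoids $q$ by $(*)$, and it can contain $v$ only as its first vertex. Its new length is therefore less than $r+\sigma+c\le r+2\sigma$. This settles Case 1.

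*Case 2: $q$ is not remote.* For each remote client $j$, let $e_j$ be the last edge of $P_j$, and put
$$c_j=\begin{cases}2\sigma,& j\notin t^0,\\ w(P_j)-r,& j\in t^0,\ i_j=q,\\ 0,& j\in t^0,\ i_j\ne q.\end{cases}$$
Then $0\le c_j\le 2\sigma$. Take
$$\delta=\sigma\lambda^q+\sum_{j}c_j\tau^{j,e_j},$$
where the sum is over the remote clients. Each end of an edge contributes at most $2\sigma$ in absolute value, so $\|\delta\|\le4\sigma$.

Let $Q$ be a path from $u\in t^0$ to $q$. The lift adds $\sigma$ to it. Only a shift at $u$ can shorten it, and by at most $c_u$. If $c_u>0$, then $w(Q)\ge d(u,q)=r+c_u$. Hence $f'(t^0)\ge r+\sigma$. It remains to bound $d'(t,j)$ for each client $j$.

* If $j$ is not remote, a shortest path from $t$ to $j$ contains no remote vertex. Its new length is less than $(r+\sigma-\mu)+2\sigma<r+\sigma$.
* If $j$ is remote and $j\notin t^0$, then $(*)$ gives $w'(P_j)\le w(P_j)+2\sigma-2\sigma<r+\sigma$.
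* If $j$ is remote and $j\in t^0$, then $q$ is not an inner vertex of $P_j$, since otherwise $w(P_j)\ge\mu+r$. So $w'(P_j)=w(P_j)<r+\sigma$ when $i_j\ne q$. When $i_j=q$, the pair $\{i_j,j\}$ is $q$-tied and $w'(P_j)=w(P_j)+\sigma-c_j=r+\sigma$.

Thus $f'(t)\le r+\sigma$, with strict inequality if no pair is $q$-tied. □

**Lemma 5.** *Let all weights equal $1$.*

*(i) Let $0<\sigma<\mu/4$. If $\alpha(t)<\sigma$, then some $\delta$ with $\|\delta\|\le4\sigma$ gives $f'(t)\le f'(t^0)$. If $\beta(t)<\sigma$, then some such $\delta$ gives $f'(t)<f'(t^0)$.*

*(ii) Let $0<\psi\le\mu$ and $\|\delta\|<\psi/\Lambda$. If $f'(t)\le f'(t^0)$, then $\alpha(t)<\psi$. If $f'(t)<f'(t^0)$, then $\beta(t)<\psi$.*

*Proof.* (i) The assertion about $\beta$ follows from its definition and Lemma 4. Let $\alpha(t)<\sigma$. If $\alpha(t)=0$, take $\delta=0$. Otherwise $f(t)>0$, so $f(t)\ge\mu$ and $f(t^0)>\mu-\sigma>0$. Any $q\in J(t^0)$ then lies outside $t^0$, and Lemma 4 applies with $i_j\in N_j(t)$.

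(ii) Put $\varepsilon=\psi/\Lambda$. Suppose $f'(t)\le f'(t^0)$. Choose $q\in J'(t^0)$, and for each client $j$ choose $i_j\in N'_j(t)$. Then
$$d'(i_j,j)\le d'(t^0,q). \tag{3}$$
We claim that $g_j=d(i_j,j)-d(t^0,q)$ is less than $\psi$. If $\Lambda=2n$, Property 2 gives $g_j\le2(n-1)\varepsilon<\psi$. If $\Lambda=2\Delta+2$, put $\theta=\varepsilon/\mu\le1/\Lambda$. Property 2 gives $(1-\theta)d(i_j,j)\le(1+\theta)d(t^0,q)$, and therefore
$$g_j\le\frac{2\theta\,d(t^0,q)}{1-\theta}\le\frac{2\Delta\varepsilon}{1-1/\Lambda}=\frac{\Lambda-2}{\Lambda-1}\,\psi<\psi.$$

The claim implies $\alpha(t)<\psi$. If $f'(t)<f'(t^0)$, all inequalities (3) are strict. Then $q\notin t^0$ and no pair $\{i_j,j\}$ is $q$-tied, so $\beta(t)<\psi$. □

For the last lemma we construct a scalar 1-center problem. Take a formula in conjunctive normal form with variables $x_1,\dots,x_\nu$ and $m\ge1$ nonempty clauses. Fix an integer $\ell\ge1$ and put $R=2\ell+2$.

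For each variable $x_i$, take a path of $2\ell$ unit edges with ends $x_i,\bar x_i$ and midpoint $a_i$. For a literal $y$ of this variable, let $S_y$ be the half of the path from $a_i$ to $y$. Add a vertex $c$ for each clause, and four vertices $o,v,q,z$. Thus $n=\nu(2\ell+1)+m+4$. Fix $g$ with $0\le g\le1/(8n)$, and add the following edges.

| Edges | Length |
|---|---|
| $ox_i$, $q\bar x_i$, $va_i$ for all $i$ | $1$ |
| $cy$ for every literal $y$ of every clause $c$ | $\ell+1+g$ |
| $oq$ | $R$ |
| $oc$ for every clause $c$ | $R-1$ |
| $zo$, $zv$ | $R-1/2$ |

All vertices are clients of weight $1$, and $T$ consists of all singletons. Let $Q_i$ be the path from $o$ to $q$ along the path of the variable $x_i$. For a literal $y\in c$, let $P_{y,c}$ be the path that goes from $v$ to the midpoint, follows $S_y$, and ends with the edge $yc$. Put
$$M(\delta)=\min\{\delta_{oq},\delta(Q_1),\dots,\delta(Q_\nu)\}.$$

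**Lemma 6.** *In this problem $t^0=\{o\}$ is optimal, $\mu=1$ and $\Delta=R$. A perturbation with $\|\delta\|\le1/(8n)$ destroys the optimality of $t^0$ if and only if*
$$g+\max_c\min_{y\in c}\delta(P_{y,c})<M(\delta). \tag{4}$$

*Proof.* The edge $oq$ and the paths $Q_i$ have length $R$. Every other path from $o$ to $q$ has length at least $R+1$, for the following reasons.

* A path through $z$ has length at least $2R-1$.
* A path through a clause vertex uses two edges of length at least $\ell+1$ there, and a further edge at $q$.
* Each remaining path goes from $o$ to some $a_i$, then through $v$ to another $a_{i'}$, and then to $q$. It has length $R+2$.

The paths $P_{y,c}$ have length $R+g$, and every other path from $v$ to $c$ has length at least $R+1$. This is clear for paths through $z$. A path avoiding $z$ reaches a literal after its first $\ell+1$ edges and ends with an edge of length at least $\ell+1$. Unless it is some $P_{y,c}$, it has at least one more edge.

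From the list of edges, $d(o,x)\le R-1/2$ for all $x\ne q$, and $d(v,x)\le R-1/2$ whenever $x$ is not a clause vertex. Also $d(x,z)\ge R+1/2$ for $x\notin\{o,v,z\}$. Hence
$$f(\{o\})=R,\qquad f(\{v\})=R+g,\qquad f(\{x\})\ge R+1/2\quad(x\ne o,v).$$
This proves the first assertion.

The perturbation changes the length of each path by less than $1/8$, and $g<1/8$. Therefore only $\{v\}$ can become better than $\{o\}$, and
$$f'(\{o\})=R+M(\delta),\qquad f'(\{v\})=R+g+\max_c\min_{y\in c}\delta(P_{y,c}).$$
This gives (4). □

## 5 Theorems

In Theorems 1 and 2 the positive client weights are arbitrary.

**Theorem 1.** *A trajectory $t^0\in P^s(W)$ is stable if and only if $t^0\vdash_k t$ for all $k=1,\dots,s$ and all $t\in T$ with $f(t,W)=f(t^0,W)$.*

*Proof. Necessity.* Suppose the relation fails for such a trajectory $t$ and some $k$. Perturb the $k$-th column of $W$ as in Lemma 3, and leave the other columns unchanged. Then $t$ dominates $t^0$, and the perturbation can be arbitrarily small.

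*Sufficiency.* If $f(t,W)=f(t^0,W)$, then Lemma 1 shows that $t$ is not better than $t^0$ in any criterion under small perturbations. Otherwise, Pareto optimality gives an index $k$ with $f_k(t,W)>f_k(t^0,W)$, and this inequality persists under small perturbations. Since $T$ is finite, $t^0$ is stable. □

**Theorem 2.** *A trajectory $t^0\in L^s(W)$ is stable if and only if $t^0\vdash_k t$ for all $k=1,\dots,s$ and all $t\in L^s_k(W)$.*

*Proof. Necessity.* If $t\in L^s_k(W)$, then $t$ and $t^0$ have equal values of the first $k$ criteria. If $t^0\vdash_k t$ fails, perturb only the $k$-th column, as in Lemma 3. Then $t$ dominates $t^0$ lexicographically.

*Sufficiency.* A trajectory $t$ with $f(t,W)=f(t^0,W)$ belongs to every $L^s_k(W)$, so Lemma 1 applies to all criteria. For any other $t$, let $l$ be the first index at which the values differ. Then $f_l(t,W)>f_l(t^0,W)$, and $t\in L^s_k(W)$ for $k<l$. Under small perturbations the strict inequality persists, and by Lemma 1 the trajectory $t$ is not better than $t^0$ in any criterion $k<l$. So $t$ does not dominate $t^0$. Since $T$ is finite, $t^0$ is stable. □

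**Theorem 3.** *Let all weights equal $1$. Let $t^0$ be optimal for the Pareto or the lexicographic principle, let $\rho$ and $\varphi$ refer to that principle, and put $\psi=\min\{\varphi,\mu\}$. Then*
$$\frac{\psi}{2\min\{n,\Delta+1\}}\le\rho\le4\psi .$$

*Proof. Lower bound.* We may assume $\psi>0$. Suppose that $t$ dominates $t^0$ for some $W+W'$ with $W'\in\Omega(\psi/\Lambda)$, and let $l$ be the index in (1). Lemma 5(ii) gives $\beta_l(t)<\psi$ and $\alpha_k(t)<\psi$ for all $k\in I_l$. Hence $\varphi<\psi$, a contradiction.

*Upper bound.* Since $\rho\le\mu$, we may assume $\varphi<\mu/4$. Take any $\sigma$ with $\varphi<\sigma<\mu/4$. There are $t$ and $l$ such that $\beta_l(t)<\sigma$ and $\alpha_k(t)<\sigma$ for all $k\in I_l$. Apply Lemma 5(i) separately to each of these columns. We obtain a matrix $W'$ with $\|W'\|\le4\sigma$ under which $t$ dominates $t^0$. Thus $\rho\le4\sigma$, and we let $\sigma$ decrease to $\varphi$. □

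An algorithm *approximates $\rho$ within a factor $\kappa$* if it returns a number in $[\rho,\kappa\rho]$. In statements about complexity, all data are rational.

**Theorem 4.** *Consider the scalar 1-center problem with $C=V$, unit weights and a given optimal vertex.*

*(i) For every fixed even $\Delta\ge4$, it is NP-hard to approximate $\rho$ within any fixed factor less than $(\Delta+4)/7$ on instances with that value of $\Delta$.*

*(ii) For every fixed $\eta\in(0,1)$, it is NP-hard to approximate $\rho$ within $n^{1-\eta}$.*

*(iii) If only the edges of a prescribed subset may be perturbed, then deciding stability is coNP-hard.*

*Proof.* We reduce from satisfiability, which is NP-complete (see, e.g., [11]), using Lemma 6. First put $g=1/(8n)$.

Suppose the formula has a satisfying assignment, and let $g/(\ell+3)<\varepsilon\le g$. Put $\delta=-\varepsilon$ on the paths $S_y$ of true literals, on the edges $va_i$, and on the edges between clauses and literals. Put $\delta=\varepsilon$ on all other edges. Then $\delta(Q_i)=2\varepsilon$ and $M(\delta)=\varepsilon$. For a true literal $y\in c$ we have $\delta(P_{y,c})=-(\ell+2)\varepsilon$. So (4) holds, and
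$$\rho\le g/(\ell+3). \tag{5}$$

Conversely, suppose (4) holds for some $\delta$ with $\|\delta\|\le\varepsilon=2g/7$. Write $M=M(\delta)$, and call a literal $y$ *short* if $\delta(S_y)<M-g+2\varepsilon$. By (4), every clause contains a short literal. If $x_i$ and $\bar x_i$ were both short, then
$$M\le\delta(Q_i)\le\delta(S_{x_i})+\delta(S_{\bar x_i})+2\varepsilon<2M-2g+6\varepsilon=2M-\varepsilon .$$
This contradicts $M\le\delta_{oq}\le\varepsilon$. So all short literals can be made true simultaneously, and the formula is satisfiable. Hence, for an unsatisfiable formula,
$$\rho\ge 2g/7. \tag{6}$$

The ratio of the bounds in (6) and (5) is $(2\ell+6)/7=(\Delta+4)/7$. This proves (i).

For (ii), fix an integer $K\ge1/\eta$ and take $\ell=(\nu+m)^K$. The network has polynomial size, and $n\le7\ell^{1+1/K}$. Hence $n^{1-\eta}\le7\ell^{1-\eta^2}<(2\ell+6)/7$ for all sufficiently large formulas.

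For (iii), put $g=0$ and $\ell=1$, and allow perturbations only on the paths $S_y$. Given a satisfying assignment, put $\delta=-\varepsilon$ on the paths of true literals and $\delta=\varepsilon$ on those of false literals. Then $M=0$, and (4) holds for every small $\varepsilon>0$.

Conversely, if (4) holds, every clause contains a literal $y$ with $\delta(S_y)<M$. Two opposite literals of this kind would give $M\le\delta(Q_i)<2M$, whereas $M\le\delta_{oq}=0$. So $\{o\}$ is unstable exactly when the formula is satisfiable. □

## 6 Corollaries

If $t^0\cap C=\emptyset$, then $U_q=\emptyset$ and (B) cannot hold. This gives the first corollary.

**Corollary 1.** *If $t^0$ contains no client, then on any network Theorems 1 and 2 hold with the relation $\vdash$ defined by (A) alone.*

**Corollary 2** [1, Theorems 1 and 2]. *For the criteria $\max_j\min_{i\in t}a_{ijk}$ with an independently perturbed real matrix $A=(a_{ijk})$, the statements of Theorems 1 and 2 hold with the costs $a_{ijk}$ in place of distances and with (A) alone.*

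*Proof.* Take the complete bipartite graph between sites and clients, with unit weights and lengths $a_{ijk}+D$, where $D>2\|A\|$. A path from a site to a client other than the direct edge has length at least $3(D-\|A\|)>D+\|A\|$. So the direct edges remain shortest under small perturbations, and the criteria of the two problems differ by the constant $D$. Apply Corollary 1. □

**Corollary 3.** *For unit weights, condition (B) in the definition of $\vdash$ may be replaced by the following: there is $u\in t^0\cap J(t)$ with $N_u(t)=\{q\}$.*

*Proof.* Put $R=f(t)=f(t^0)$. If $u$ satisfies (B1), then $R=d(t,u)=d(t,q)+d(q,u)=d(t,q)+R$. Hence $q\in t$, and every shortest path from $t$ to $u$ starts at $q$. Conversely, a vertex $u$ with the stated property has $d(u,q)=R$, so $u\in U_q$. Then (B1) holds, and (B2) holds with $a=q$ and $v=u$. □

For $u\ne q$, every shortest path from $t$ to $u$ contains $q$ exactly when deleting $q$ increases the distance from $t$ to $u$. All other conditions, and the number $\psi$, are determined by distances and weights. Thus Theorems 1–3 imply the following.

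**Corollary 4.** *Let $T$ be given as a list, or consist of all $p$-element sets for a fixed $p$. For either principle of optimality, stability can be decided in polynomial time. For unit weights, the number $4\psi$ is computable in polynomial time and approximates $\rho$ within $8\min\{n,\Delta+1\}$.*

Together with Theorem 4, this determines the order of approximability.

**Corollary 5.** *Suppose P ≠ NP. For unit weights and listed trajectories, the best polynomial-time approximation factor for the stability radius on instances with $\Delta\le D$ is $\Theta(D)$ as $D\to\infty$. In terms of $n$, the factor $8n$ is achievable, and $n^{1-\eta}$ is not achievable for any fixed $\eta\in(0,1)$.*

Theorem 4(iii) shows that the polynomial stability test in Corollary 4 depends on all edges being subject to perturbation. No estimate of the radius is claimed here for unequal weights.

## 7 Examples

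The first example shows that (B) cannot be omitted. It also shows that, with unequal weights, the distances and weights do not determine stability.

**Example 1.** Let $s=1$, and let $G$ be the path $v,a,q,u$ with edge lengths $1,1,2$. Put
$$C=\{v,q,u\},\qquad (h_v,h_q,h_u)=(6,3,2),\qquad T=\{t^0,t\},$$
where $t^0=\{u,v\}$ and $t=\{a\}$. Then $f(t^0)=f(t)=6$, $J(t^0)=\{q\}$ and $J(t)=U_q=\{u,v\}$. Condition (A) fails, so $t^0$ is unstable in the matrix model of [1]. Condition (B) holds, so $t^0$ is stable on the network.

Now add an edge $au$ of length $3$. No distance changes, but (B1) fails. By Theorem 1, $t^0$ becomes unstable.

In the matrix model, a lexicographically optimal 1-center is stable only if it is the unique minimizer of the first criterion [1, Corollary 7]. The next example shows that this is not so on networks.

**Example 2.** Let $G$ be the triangle on $C=V=\{1,2,3\}$ with unit weights, and let $s=2$ and $T=\{\{1\},\{2\}\}$. The edges $12,13,23$ have lengths $3,2,2$ for the first criterion and $2,2,3$ for the second. Then $f(\{1\},W)=(3,2)$ and $f(\{2\},W)=(3,3)$. Thus $L^2_1(W)=T$, and $t^0=\{1\}$ is the only lexicographic optimum.

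For the first criterion, $J(t^0)=\{2\}$, and the condition of Corollary 3 holds with $q=2$ and $u=1$. So $t^0$ is stable by Theorem 2. Here $\psi=1$ and $\Lambda=5$, so Theorem 3 gives $\rho\ge1/5$. Direct calculation gives $\rho=1/2$.

The last example shows that both bounds in Theorem 3 are attained up to constant factors.

**Example 3.** Take the network of Lemma 6 with $g=1/(8n)$. Then $\beta(\{v\})=g$, while $\beta(t)\ge\alpha(t)\ge1/2$ for every other $t\ne\{o\}$. Hence $\psi=g$ for every formula. By (6), an unsatisfiable formula gives $\rho\ge2\psi/7$. By (5), a satisfiable formula gives $\rho\le2\psi/(\Delta+4)\le4\psi/\Lambda$.

## References

[1] Emelichev V., Girlich E., Karelkina O. *Postoptimal analysis of multicriteria combinatorial center location problem.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2009, No. 3, 13–29.

[2] Emelichev V. A., Gurevsky E. *On stability kernel of a multicriteria combinatorial minimax problem.* Diskretn. Anal. Issled. Oper., 2008, **15**, No. 5, 6–19 (in Russian).

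[3] Emelichev V. A., Karelkina O. V., Kuzmin K. G. *Qualitative stability analysis of multicriteria combinatorial minimin problems.* Control and Cybernetics, 2012, **41**, No. 1.

[4] Kuzmin K. G., Nikulin Y. V., Mäkelä M. M. *On necessary and sufficient conditions for stability and quasistability in combinatorial multicriteria optimization.* Control and Cybernetics, 2017, **46**, No. 4.

[5] Chakravarti N., Wagelmans A. P. M. *Calculation of stability radii for combinatorial optimization problems.* Operations Research Letters, 1998, **23**, 1–7.

[6] Averbakh I., Berman O. *Algorithms for the robust 1-center problem on a tree.* European Journal of Operational Research, 2000, **123**, 292–302.

[7] Averbakh I. *Complexity of robust single facility location problems on networks with uncertain edge lengths.* Discrete Applied Mathematics, 2003, **127**, 505–522.

[8] Balcan M.-F., Haghtalab N., White C. *k-center clustering under perturbation resilience.* arXiv:1505.03924, 2015.

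[9] Ravichandran S., Reyzin L. *Exact sum-of-radii clustering under any constant stability.* arXiv:2611.03547, 2026.

[10] Mangasarian O. L. *Nonlinear Programming.* New York, McGraw-Hill, 1969.

[11] Garey M. R., Johnson D. S. *Computers and Intractability.* San Francisco, Freeman, 1979.
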